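\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}
\title{\textbf{Optimal Approximation Factors for Constrained Mixed-Logit Assortment Optimization with Class-Dependent Prices}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider assortment optimization under the mixed-logit model with arbitrarily many customer classes and prices that may depend on the class. When prices differ by a factor of at most $\kappa$, Pham and Mai showed that a greedy algorithm earns a fraction $(1-1/e)/\kappa$ of the optimal revenue under a cardinality constraint. We determine the best possible fraction $\alpha(\kappa)$ for every $\kappa$. It equals $1/\kappa$ for $\kappa\ge\kappa^*\approx1.688$, and is given by an explicit formula exceeding $0.592$ for smaller $\kappa$. A deterministic polynomial-time algorithm achieves $\alpha(\kappa)-\epsilon$, even with cardinality limits on many disjoint product groups and a fixed number of knapsack constraints. Achieving $\alpha(\kappa)+\epsilon$ is NP-hard. For any number of packing constraints, with each product appearing in at most $\Delta$ of them, we obtain a factor of order $1/(\kappa+\Delta)$, which is optimal up to a constant unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
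\end{abstract}

\noindent\textbf{Notation:} We write $[m]=\{1,\ldots,m\}$ and $t^+=\max\{t,0\}$. Vectors are bold, and $\one_S$ is the indicator vector of $S$. A $\gamma$-approximation is a feasible assortment that earns at least $\gamma$ times the optimal revenue.

\section{Introduction}

A retailer who selects products for display has to reckon with substitution. One more product may attract a customer who would have left, but it may also divert a customer who would have paid more. The mixed-logit (MMNL) model is a standard description of this behavior, and it can approximate any random utility model \citep{MT}. This generality has a cost: if the number of customer classes is part of the input, no constant approximation factor is achievable under standard complexity assumptions \citep{DGZ}. A guarantee must therefore depend on some parameter of the instance, and the range of prices is a natural one.

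\citet[Proposition 4]{PM} gave such a guarantee for the model in which the price $r_{ij}$ of product $j$ may depend on the class $i$. They run the greedy algorithm on the total purchase probability, which is submodular, and obtain the factor $(1-1/e)\,r_{\min}/r_{\max}$ with or without a cardinality constraint. This factor is a product of two losses, one from the greedy algorithm and one from ignoring prices. We show that the two losses need not be multiplied, and we find the best factor achievable in polynomial time.

Say that an instance has \emph{spread} at most $\kappa$ if $r_{ij}\le\kappa\,r_{il}$ for all $i,j,l$. Only prices within a class are compared, so $\kappa=r_{\max}/r_{\min}$ is always a valid choice. Define
\begin{equation}\label{eq:alpha}
\beta(\kappa)=\min_{0\le a\le1}\frac{1-e^{-a}+\kappa\,(e^{-a}-e^{-1})}{a+\kappa\,(1-a)},
\qquad
\alpha(\kappa)=\min\Big\{\frac1\kappa,\ \beta(\kappa)\Big\}.
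\end{equation}

\paragraph{Our contributions:} The results below are collected in Theorem~\ref{thm:main}.
\begin{itemize}
\item[(i)] We give a deterministic $(\alpha(\kappa)-\epsilon)$-approximation under a cardinality constraint. It extends to cardinality limits on disjoint groups together with a fixed number of resource constraints. We have $\alpha(\kappa)>(1-1/e)/\kappa$ for every $\kappa>1$. For $\kappa\ge1.689$ the loss of $1-1/e$ disappears entirely. At $\kappa=2$, the example discussed by Pham and Mai, the guarantee rises from $0.316$ to $1/2-\epsilon$.
\item[(ii)] We prove that $\alpha(\kappa)+\epsilon$ is NP-hard to achieve under a single cardinality constraint, and that $1/\kappa+\epsilon$ is NP-hard to achieve without constraints. Both statements hold when the only prices are $1$ and $\kappa$.
\item[(iii)] For any number of constraints, with each product appearing in at most $\Delta$ of them, we give a deterministic $(1-\epsilon)/(\kappa+12\Delta)$-approximation. The order $1/(\kappa+\Delta)$ is optimal.
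\end{itemize}
The appendix treats an arbitrary matroid constraint. There we improve on $(1-1/e)/\kappa$ for all $\kappa>1$ and reach the optimal factor $1/\kappa$ for $\kappa\ge5.2$.

\paragraph{Paper outline:} Section~\ref{sec:review} discusses earlier work. Section~\ref{sec:problem} states the problem and builds a linear relaxation. Section~\ref{sec:alg} gives the algorithms, Section~\ref{sec:hard} proves that they are optimal, and Section~\ref{sec:concl} concludes.

\section{Literature review}\label{sec:review}

The MMNL assortment problem is NP-hard \citep{BMV}, already with two classes \citep{RSTT}. Exact methods include the conic formulation of \citet{SAK} and the cutting plane methods of \citet{PM}. \citet{DGZ} give approximation schemes whose running time is exponential in the number of classes, and \citet{HGP} identify conditions under which the revenue is submodular. The journal version of the paper of Pham and Mai \citep{PM26} extends their use of a simplified submodular objective to knapsack and matroid constraints and to infinite mixtures. For class-dependent prices under a cardinality constraint, we know of no earlier guarantee in terms of $\kappa$ alone that exceeds $(1-1/e)/\kappa$.

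More is known when all classes pay the same prices. Revenue-ordered assortments then earn a fraction $1/(1+\ln\kappa)$ of the unconstrained optimum \citep{BJ}, and \citet{AFLS} prove nearly logarithmic inapproximability for ranking models. Our algorithms apply to this special case, but our optimality claims concern the general model of \citet{PM}. They show that class-dependent prices turn the logarithmic loss into a linear one.

The closest work in technique is that of \citet{EH}, who obtain a factor $1/2$ with class-dependent revenues for the customization problem of \citet{ET}. They use a single-customer linear program of the form \eqref{eq:W} below, negative association, and a customer who takes the least valuable acceptable option. In their problem the firm can hide cheap products from each class separately, which is impossible here. Comparisons of revenue with the highest and lowest acceptable prices also appear in \citet{GB}.

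Our rounding follows the approach to maximum coverage of \citet{AS} and \citet{Sri}. The enumeration step for resources is taken from \citet{KST}, and sampling with deletion from \citet{BKNS}. Our reductions adapt the coverage reduction of \citet{Feige}, as presented by \citet{BFF}. The new ingredients are a sharp rounding inequality for the lowest acceptable price, which is neither monotone nor submodular in the assortment, and two customer distributions that match it.

\section{Constrained Assortment Problem with Class-Dependent Prices}\label{sec:problem}

\subsection{Problem Formulation}

There are $m$ products and $n$ classes. Class $i$ has probability $\rho_i$, preference weights $v_{ij}\ge0$ and prices $r_{ij}>0$. We scale its no-purchase weight to $1$. All data are rational. The revenue of $S\subseteq[m]$ is
\[
F(S)=\sum_{i\in[n]}\rho_i\,\frac{\sum_{j\in S}r_{ij}v_{ij}}{1+\sum_{j\in S}v_{ij}}.
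\]
We are given pairwise disjoint groups $P_1,\ldots,P_g\subseteq[m]$ with positive integer limits $C_1,\ldots,C_g$, and $K$ resources with requirements $a_{kj}\ge0$. The problem is
\begin{equation}\label{prob}\tag{\sf CAP}
F^*=\max\Big\{F(S):\ |S\cap P_t|\le C_t\ \ \forall t\in[g],\quad \sum_{j\in S}a_{kj}\le1\ \ \forall k\in[K]\Big\}.
\end{equation}
A cardinality constraint is the case $g=1$, $P_1=[m]$, $K=0$. We may assume that every single product is feasible and that $F^*>0$. Throughout, the spread is at most $\kappa$, the set $S^*$ is optimal, and $\epsilon\in(0,1)$ is rational.

\subsection{A Scenario Reformulation and a Linear Relaxation}

We first replace each class by simpler customers. A \emph{scenario} $s$ consists of a weight $w_s\ge0$, the prices $r_{sj}$ of one class, and numbers $q_{sj}\in[0,1]$. In this scenario each product $j$ is \emph{acceptable} independently with probability $q_{sj}$. Let $L_s(S)$ and $H_s(S)$ be the expected lowest and highest price of an acceptable product in $S$, where the price counts as $0$ if there is none. Put $L=\sum_sw_sL_s$ and $H=\sum_sw_sH_s$.

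Let $\prec_s$ order the products by increasing price, with ties broken by index. Writing $X_j$ for the indicator of $j\in S$, we have
\begin{equation}\label{eq:L}
L_s(S)=\sum_{j\in[m]}r_{sj}\,q_{sj}X_j\prod_{l\prec_sj}(1-q_{sl}X_l).
\end{equation}
The same formula with the order reversed gives $H_s$. The function $H$ is monotone and submodular, because it is a nonnegative combination of functions $S\mapsto\max_{j\in S\cap A}r_{sj}$.

\begin{proposition}\label{prop:scen}
In time polynomial in the input size and $1/\epsilon$, one can construct scenarios with rational data such that $L(S)\le F(S)$ and $H(S)\ge(1-\epsilon)F(S)$ for all $S\subseteq[m]$.
\end{proposition}

\begin{proof}
Fix a class and drop its index. Let $Y_0,Y_1,\ldots,Y_m$ be independent exponential variables with rates $1,v_1,\ldots,v_m$, where rate $0$ gives the value $\infty$. A logit customer chooses the index in $S\cup\{0\}$ with the smallest $Y_j$. Call $j$ acceptable if $Y_j<Y_0$. The customer buys exactly when $S$ contains an acceptable product, and then buys an acceptable one. Hence the class revenue lies between the expected lowest and highest acceptable prices in $S$.

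For $j\notin T$, let $\pi(j,T)$ be the probability that $j$ is acceptable and no product of $T$ is. The two expectations are $\sum_{j\in S}r_j\pi(j,T_j)$, where $T_j$ is the set of products of $S$ before $j$, respectively after $j$. It therefore suffices to find scenarios with
\begin{equation}\label{eq:quad}
(1-\epsilon)\,\pi(j,T)\le\sum_sw_sq_{sj}\prod_{l\in T}(1-q_{sl})\le\pi(j,T)\qquad\text{for all } T \text{ and } j\notin T,
\end{equation}
and then to multiply their weights by the probability of the class. If $v_j=0$ we set $q_{sj}=0$, so assume $v_j>0$.

Let $V=1+\sum_lv_l$ and $u=1+\sum_{l\in T}v_l$. Conditioning on $Y_0=t$ gives
\[
\pi(j,T)=\int_0^\infty f(t)\,dt=\frac{v_j}{u(u+v_j)},\qquad f(t)=e^{-ut}(1-e^{-v_jt}).
\]
The function $f/\pi(j,T)$ is the density of a sum of two independent exponential variables with rates $u,u+v_j\in[1,V]$. With $\eta=\epsilon/6$, this density has mass at most $\eta$ below $\eta/V$. By Markov's inequality, it has mass at most $\eta$ above $2/\eta$.

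Put $t_s=(\eta/V)(1+\eta)^s$, and let $N=O(\eta^{-1}\log(V/\eta))$ be the first index with $t_N\ge2/\eta$. For $s=0,\ldots,N$ set
\[
q_{sl}=1-e^{-v_lt_s},\qquad w_s=\frac{e^{-t_s}}{t_s}\int_{t_{s-1}}^{t_s}t\,dt .
\]
Term $s$ of the sum in \eqref{eq:quad} is then $\frac{f(t_s)}{t_s}\int_{t_{s-1}}^{t_s}t\,dt$. Since $f(t)/t$ is decreasing, this term is at most $\int_{t_{s-1}}^{t_s}f$ and at least $(1+\eta)^{-2}\int_{t_s}^{t_{s+1}}f$. So the sum lies between $(1-4\eta)\pi(j,T)$ and $\pi(j,T)$.

All $w_s$ and $q_{sl}$ lie in $[0,1]$, and $\pi(j,T)\ge v_j/V^2$. Rounding them to polynomially many bits therefore changes each sum by at most $\eta\,\pi(j,T)$. Dividing the rounded weights by $1+\eta$ gives \eqref{eq:quad}.
\end{proof}

For $\bx\in[0,1]^m$ define
\begin{equation}\label{eq:W}
W_s(\bx)=\max\Big\{\sum_jr_{sj}z_j:\ 0\le z_j\le q_{sj}x_j\ \ \forall j,\quad\sum_jz_j\le1\Big\},\qquad W=\sum_sw_sW_s .
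\end{equation}
The function $W$ is nonnegative and concave, and maximizing it over a polytope is a linear program. Taking $z_j$ to be the probability that $j$ is the last acceptable product of $S$ in the order $\prec_s$, we obtain
\begin{equation}\label{eq:relax}
W(\one_S)\ge H(S)\ge(1-\epsilon)F(S).
\end{equation}

\section{Approximation Schemes}\label{sec:alg}

Each of our algorithms maximizes $W$ and rounds the solution so that $L$ stays large.

\subsection{A Rounding Inequality}

Let $R$ be a random assortment with indicators $X_1,\ldots,X_m$, and let $0<c\le1$. We call $R$ a \emph{$c$-rounding} of $\bx$ if
\begin{equation}\label{eq:round}
\E[X_j\phi]\ge c\,x_j\,\E[\phi]
\end{equation}
for every $j$ and every nonnegative nonincreasing function $\phi$ of $(X_l)_{l\ne j}$. For $c=1$ and $\E X_j=x_j$, this is the weak negative regression property of \citet{QS}.

The next proposition is the main step. Its idea is that an extra product can only lower a customer's payment by replacing one sale with another, and every sale earns at least $1/\kappa$ times the highest price.

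\begin{proposition}\label{prop:key}
If $R$ is a $c$-rounding of $\bx$, then $\E L(R)\ge\min\{1/\kappa,\ ce^{-c}\}\,W(\bx)$. If $c=1$, then $\E L(R)\ge\alpha(\kappa)\,W(\bx)$.
\end{proposition}

\begin{proof}
We prove the bounds for one scenario. After scaling and renumbering, its prices satisfy $1\le r_1\le\cdots\le r_m\le\kappa$. Let $\bz$ be optimal in \eqref{eq:W}, so that $W_s(\bx)=\sum_jr_jz_j\le\kappa$.

Call a product \emph{active} if it is acceptable and belongs to $R$, where acceptability is drawn independently of $R$. Let $p_j$ be the probability that $j$ is active given that no earlier product is. If that condition has probability zero, set $p_j=1$. Applying \eqref{eq:round} to $\phi=\prod_{l<j}(1-q_{sl}X_l)$ gives
\[
p_j\ge c\,q_{sj}x_j\ge c\,z_j\ge p_j':=1-e^{-cz_j}.
\]
Define $J_{m+1}=J'_{m+1}=0$ and
\[
J_j=p_jr_j+(1-p_j)J_{j+1},\qquad J'_j=p'_jr_j+(1-p'_j)J'_{j+1}.
\]
Then $J_1=\E L_s(R)$.

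We claim that $J_j\ge\min\{1,J'_j\}$ for all $j$. Assume this for $j+1$ and put $y=\min\{1,J'_{j+1}\}$. Since $y\le1\le r_j$,
\[
J_j\ge p_jr_j+(1-p_j)y\ge p'_jr_j+(1-p'_j)y .
\]
The right side equals $J'_j$ if $y=J'_{j+1}$, and is at least $1$ if $y=1$. This proves the claim. As $1\ge W_s(\bx)/\kappa$, it remains to bound $J'_1$.

Let $\zeta_j=z_1+\cdots+z_j$, so $\zeta_m\le1$, and let $r(u)=r_j$ for $u\in(\zeta_{j-1},\zeta_j]$. Then
\[
J'_1=\sum_jr_j\big(e^{-c\zeta_{j-1}}-e^{-c\zeta_j}\big)=\int_0^{\zeta_m}r(u)\,ce^{-cu}\,du,
\qquad W_s(\bx)=\int_0^{\zeta_m}r(u)\,du .
\]
Thus $J'_1\ge ce^{-c}W_s(\bx)$, which proves the first bound.

Now let $c=1$ and $\beta=\beta(\kappa)$. The ratio in \eqref{eq:alpha} is the average of $e^{-u}$ with weight $1$ on $[0,a]$ and weight $\kappa$ on $[a,1]$. Hence $1/e<\beta<1$. Take $a=-\ln\beta$, so that $e^{-u}-\beta$ is positive before $a$ and negative after it. We have
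\[
J'_1-\beta W_s(\bx)=\int_0^{\zeta_m}r(u)(e^{-u}-\beta)\,du .
\]
If $\zeta_m\le a$, this is nonnegative. Otherwise it is at least
\[
\int_0^a(e^{-u}-\beta)\,du+\kappa\int_a^1(e^{-u}-\beta)\,du
=1-e^{-a}+\kappa(e^{-a}-e^{-1})-\beta\big(a+\kappa(1-a)\big),
\]
which is nonnegative by the definition of $\beta$.
\end{proof}

\subsection{Cardinality Constraints}

We round by \emph{pivotal sampling} \citep{DT,Sri}. Let $\bx\in[0,1]^m$ satisfy the group limits. Put each ungrouped product in a group of its own. Append to each group a dummy coordinate that raises its sum to the nearest integer at or above it. Then, independently in each group, repeatedly take the first two fractional coordinates $(y,y')$ and replace them by
\[
\begin{cases}
(y+y',\,0)\ \text{ or }\ (0,\,y+y')&\text{if }y+y'\le1,\\
(1,\,y+y'-1)\ \text{ or }\ (y+y'-1,\,1)&\text{if }y+y'>1,
\end{cases}
\]
with the probabilities that preserve both expectations. The resulting set $R$ respects all group limits and has $\E X_j=x_j$. We need two more properties.

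\paragraph{Negative association.} The indicators satisfy $\E[\phi\psi]\le\E\phi\,\E\psi$ whenever $\phi$ and $\psi$ are nondecreasing functions of disjoint sets of coordinates. For one group this is a theorem of \citet{DJR}; see also \citet{KCR}. The property is preserved under independent unions \citep{JP}. It implies that $R$ is a $1$-rounding of $\bx$. It also implies that
\begin{equation}\label{eq:NA}
\E\prod_jf_j(X_j)\le\prod_j\E f_j(X_j)\qquad\text{for nonnegative nondecreasing }f_1,\ldots,f_m .
\end{equation}

\paragraph{Derandomization.} For any rational-valued $f_1,\ldots,f_m$, the number $\E\prod_jf_j(X_j)$ can be computed exactly in polynomial time. Indeed, it factors over the groups. After a prefix of a group has been processed, at most one coordinate of the prefix is fractional. Its value is the fractional part of the prefix sum, which is not random. So a dynamic program needs only the length of the prefix and the identity of that coordinate.

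After any step, the rest of the process is pivotal sampling of the updated vector. Suppose that $\Theta$ is a sum of polynomially many products of the above form. At each step we can then choose the outcome with the larger conditional expectation of $\Theta$. This finds, in polynomial time, a possible outcome $S$ with $\Theta(S)\ge\E\Theta(R)$.

\begin{algorithm}[htb]
\caption{Rounding for the lowest acceptable price}\label{alg}
Construct the scenarios of Proposition~\ref{prop:scen}\;
Find $\bx\in[0,1]^m$ maximizing $W$ subject to $\sum_{j\in P_t}x_j\le C_t$ for all $t\in[g]$\;
Apply derandomized pivotal sampling to $\bx$ with $\Theta=L$, and return the resulting set $S$\;
\end{algorithm}

\begin{proposition}\label{prop:card}
If $K=0$, Algorithm~\ref{alg} returns a $(1-\epsilon)\alpha(\kappa)$-approximation to \eqref{prob} in time polynomial in the input size and $1/\epsilon$.
\end{proposition}

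\begin{proof}
By \eqref{eq:L}, the function $L$ has the form needed for derandomization. Propositions~\ref{prop:scen} and~\ref{prop:key} and inequality \eqref{eq:relax} give
\[
F(S)\ge L(S)\ge\E L(R)\ge\alpha(\kappa)W(\bx)\ge\alpha(\kappa)W(\one_{S^*})\ge(1-\epsilon)\alpha(\kappa)F^*.\qedhere
\]
\end{proof}

\subsection{Resource Constraints}

A fixed number of resources does not change the factor.

\begin{proposition}\label{prop:knap}
For fixed $K\ge1$ and $\epsilon$, an $(\alpha(\kappa)-4\epsilon)$-approximation to \eqref{prob} can be computed in deterministic polynomial time.
\end{proposition}

\begin{proof}
We may assume $\epsilon<\alpha(\kappa)$. Put $D=\lceil2\epsilon^{-2}\ln(2K/\epsilon)\rceil$ and $p=\lceil KD/\epsilon\rceil$. We enumerate all feasible sets $S_0$ with $|S_0|\le p$. Given $S_0$, let $b_k=1-\sum_{j\in S_0}a_{kj}$. Call a product $j\notin S_0$ \emph{small} if $a_{kj}\le b_k/D$ for all $k$, and \emph{large} otherwise. Let $\bx\in[0,1]^m$ maximize $W$ subject to the group limits and
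\[
x_j=1\ \ (j\in S_0),\qquad x_j=0\ \ (j\text{ large}),\qquad\sum_{j\text{ small}}a_{kj}x_j\le(1-\epsilon)b_k\ \ (k\in[K]).
\]
We round $\bx$ as described below, and return the best feasible set found over all $S_0$.

\emph{A good choice of $S_0$.} Order $S^*$ greedily by marginal value of $H$, and let $S_0$ consist of the first $\min\{p,|S^*|\}$ products. By submodularity, every other product of $S^*$ has marginal value at most $H(S^*)/p$ with respect to $S_0$. At most $KD$ products of $S^*$ are large. Deleting them leaves a set $S'$ with $H(S')\ge(1-\epsilon)H(S^*)$. The vector $\epsilon\one_{S_0}+(1-\epsilon)\one_{S'}$ is feasible for the linear program. Concavity and \eqref{eq:relax} therefore give $W(\bx)\ge(1-\epsilon)^3F^*$.

\emph{A penalty for infeasibility.} Let $R$ be the pivotal sample of $\bx$. It cannot violate a resource with $b_k=0$. For $b_k>0$ and small $j$, put $u_{kj}=Da_{kj}/b_k\in[0,1]$, and define
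\[
Q=\sum_{k:\,b_k>0}(1+\epsilon)^{-D}\prod_{j\text{ small}}(1+\epsilon u_{kj}X_j).
\]
If resource $k$ is violated, then $\sum_ju_{kj}X_j>D$. Since $1+\epsilon u\ge(1+\epsilon)^u$ on $[0,1]$, this forces $Q>1$. On the other hand,
\[
(1+\epsilon)^{-D}\prod_{j\text{ small}}(1+\epsilon u_{kj}x_j)\le(1+\epsilon)^{-D}e^{\epsilon(1-\epsilon)D}\le e^{-\epsilon^2D/2}\le\frac{\epsilon}{2K}.
\]
By \eqref{eq:NA} and $1+\epsilon u_{kj}\le2$, it follows that $\E Q\le\epsilon$ and $\E[X_jQ]\le\epsilon x_j$ for all $j$.

\emph{The cost of the penalty.} For a scenario $s$, put
\[
z_j=\frac1\epsilon\,\E\Big[Q\,q_{sj}X_j\prod_{l\prec_sj}(1-q_{sl}X_l)\Big].
\]
Then $0\le z_j\le q_{sj}x_j$ and $\sum_jz_j\le\E Q/\epsilon\le1$. So $\bz$ is feasible in \eqref{eq:W}, and \eqref{eq:L} gives $\E[Q\,L_s(R)]\le\epsilon W_s(\bx)$. By Proposition~\ref{prop:key}, the function $\Theta=(1-Q)L$ satisfies
\[
\E\Theta(R)\ge(\alpha(\kappa)-\epsilon)W(\bx)>0 .
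\]
Derandomization finds $S$ with $\Theta(S)\ge\E\Theta(R)$. Positivity forces $Q(S)<1$, so $S$ is feasible. Finally, $F(S)\ge L(S)\ge\Theta(S)\ge(\alpha(\kappa)-\epsilon)(1-\epsilon)^3F^*\ge(\alpha(\kappa)-4\epsilon)F^*$.
\end{proof}

Now let the number of constraints be arbitrary. We rewrite each group limit as a resource, and suppose that every product has $a_{kj}>0$ for at most $\Delta\ge1$ resources $k$. The losses due to prices and to constraints then add.

\begin{proposition}\label{prop:sparse}
A $\frac{1-\epsilon}{\kappa+12\Delta}$-approximation to \eqref{prob} can be computed deterministically in time polynomial in the input size and $1/\epsilon$.
\end{proposition}

\begin{proof}
Let $\bx\in[0,1]^m$ maximize $W$ subject to $\sum_ja_{kj}x_j\le1$ for all $k$. Put $c=1/(\kappa+6\Delta)$, and let $R$ contain each $j$ independently with probability $cx_j$. This is a $c$-rounding of $\bx$. Let $S$ consist of those $j\in R$ that satisfy $\sum_{l\ne j}a_{kl}X_l\le1/2$ for every resource $k$ they use.

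The set $S$ is feasible. This is clear for a resource $k$ used by at most one product of $S$. If two products $j,j'\in S$ use it, the condition for $j'$ gives $a_{kj}\le1/2$, and the condition for $j$ bounds the remaining load by $1/2$.

Put $Q_j=2\sum_{k:\,a_{kj}>0}\sum_{l\ne j}a_{kl}X_l$. The indicator of $j\in S$ is at least $X_j(1-Q_j)$, and $\E Q_j\le2c\Delta$. Since $S\subseteq R$, formula \eqref{eq:L} yields
\[
L(S)\ge\Theta(R):=\sum_sw_s\sum_jr_{sj}q_{sj}X_j(1-Q_j)\prod_{l\prec_sj}(1-q_{sl}X_l).
\]
Both $1-Q_j$ and the product over $l$ are nonincreasing functions of $(X_l)_{l\ne j}$. By Harris's inequality, two nonincreasing functions of independent variables have nonnegative covariance. Hence $\E\Theta(R)\ge(1-2c\Delta)\,\E L(R)$. As $ce^{-c}\le1/\kappa$, Proposition~\ref{prop:key} gives
\[
\frac{\E\Theta(R)}{W(\bx)}\ge(1-2c\Delta)\,ce^{-c}\ge c\,(1-3c\Delta)=\frac{\kappa+3\Delta}{(\kappa+6\Delta)^2}\ge\frac1{\kappa+12\Delta}.
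\]
By \eqref{eq:relax}, $W(\bx)\ge(1-\epsilon)F^*$. Conditional expectations of $\Theta$ are computable exactly, so the $X_j$ can be fixed one at a time without decreasing $\E\Theta$.
\end{proof}

\section{Inapproximability}\label{sec:hard}

We now show that neither term of the minimum defining $\alpha(\kappa)$ can be exceeded. In this section $\kappa\ge1$ is a fixed rational number.

\subsection{The Reduction}

We use the following form of Label Cover \citep{Feige,BFF}. An instance is a regular $h$-uniform hypergraph on a vertex set $U$, with repeated hyperedges allowed. For each hyperedge $E$ and each $u\in E$ there is a map $\pi_{E,u}:\Sigma\to\Sigma'$. For all $h\ge2$ and $\delta>0$, there are fixed finite alphabets $\Sigma,\Sigma'$ for which it is NP-hard to distinguish the following cases.
\begin{itemize}
\item[] \textbf{Yes:} for some labeling $\sigma:U\to\Sigma$, the $h$ values $\pi_{E,u}(\sigma(u))$, $u\in E$, coincide on every hyperedge $E$.
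\item[] \textbf{No:} for every labeling, these values are pairwise distinct on all but a $\delta$ fraction of the hyperedges.
\end{itemize}
This follows from the hardness of biregular projection games with perfect completeness, soundness $\delta/h^2$ and constant alphabets \citep{Raz}. Take $h$ copies of the left vertices, form a hyperedge from each $h$-tuple of edges at a common right vertex, and apply a union bound over pairs of copies.

Let $\eta$ be the reciprocal of a large integer, and set
\[
h=\eta^{-2},\qquad B=h/\eta^2,\qquad\delta=\eta/B^2,\qquad M=\lceil\kappa h|\Sigma|/\eta\rceil .
\]
The products are the pairs $(u,\sigma)\in U\times\Sigma$. For each class, a product has one of three types. A \emph{cheap} product has price $1$ and weight $M^2$. An \emph{expensive} product has price $\kappa$ and weight $M$. An \emph{ignored} product has price $1$ and weight $0$.

The construction depends on a distribution $\cD$ over $h$-tuples of types and on a noise rate $\nu$. The classes and their probabilities are the outcomes of the following experiment.
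\begin{enumerate}
\item Choose a uniform hyperedge $E=(u_1,\ldots,u_h)$. For each $\tau\in\Sigma'$, draw $\xi^\tau\sim\cD$ independently.
\item Give product $(u_l,\sigma)$ the type $\xi^{\tau}_l$, where $\tau=\pi_{E,u_l}(\sigma)$. Products at vertices outside $E$ are ignored.
\item Independently with probability $\nu$, change the type of each product $(u_l,\sigma)$ to cheap.
\end{enumerate}
There is a constant number of classes per hyperedge, so the instance has polynomial size.

Define the \emph{ideal payment} of a class to be $1$ if a cheap product is offered, $\kappa$ if an expensive product but no cheap one is offered, and $0$ otherwise. At most $h|\Sigma|$ products have positive weight, so the ideal payment differs from the class revenue by at most $\kappa h|\Sigma|/M$. Its expectation $\widetilde F(S)$ therefore satisfies
\begin{equation}\label{eq:ideal}
|F(S)-\widetilde F(S)|\le\eta\qquad\text{for all }S .
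\end{equation}

In a Yes instance, the \emph{labeling assortment} $\{(u,\sigma(u)):u\in U\}$ has size $|U|$. Before step 3, the types of its $h$ products on $E$ have joint distribution $\cD$.

For any assortment $S$, let $S_u=\{\sigma:(u,\sigma)\in S\}$ and $n_E=\sum_{u\in E}|S_u|$. Call $E$ \emph{separated} if the sets $\pi_{E,u}(S_u)$, $u\in E$, are pairwise disjoint. We use two facts.
\begin{itemize}
\item[(A)] In a No instance, at most an $\eta$ fraction of the hyperedges have $n_E\le B$ and are not separated. To see this, label each $u$ with $S_u\neq\emptyset$ by an independent uniform element of $S_u$, and label the other vertices arbitrarily. On each such hyperedge, two projected labels coincide with probability at least $B^{-2}$. So the fraction is at most $\delta B^2=\eta$.
\item[(B)] Let $E$ be separated, and let $N_E\le n_E$ be the size of $\bigcup_{u\in E}\pi_{E,u}(S_u)$. Each $\tau$ in this union comes from a unique position $l(\tau)$. Before step 3, the types present among the offered products on $E$ are thus the values of the $N_E$ independent variables $\xi^\tau_{l(\tau)}$.
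\end{itemize}

\subsection{Two Hardness Results}

In the first construction, any assortment that reaches the expensive products without following a good labeling also reaches a cheap one.

\begin{proposition}\label{prop:hard1}
For every $\epsilon>0$, it is NP-hard to find a $(1/\kappa+\epsilon)$-approximation to the unconstrained problem with prices in $\{1,\kappa\}$.
\end{proposition}

\begin{proof}
Take $\nu=\eta/h$. Under $\cD$, with probability $\eta$ all $h$ coordinates are cheap. Otherwise one uniformly chosen coordinate is expensive and the rest are ignored. In a Yes instance, the labeling assortment has $\widetilde F\ge(1-2\eta)\kappa$.

Consider a No instance and any $S$. The ideal payment exceeds $1$ only if an expensive product and no cheap product is offered. We bound the probability of this event given $E$. If $n_E>B$, step 3 alone bounds it by
\[
(1-\eta/h)^B\le e^{-1/\eta}\le\eta .
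\]
Suppose next that $E$ is separated. The event can hold after step 3 only if it held before. Each variable in (B) is cheap with probability $\eta$ and expensive with probability $(1-\eta)/h$. A union bound over the expensive variable bounds the probability by
\[
\frac{N_E(1-\eta)^{N_E}}{h}\le\frac1{\eta h}=\eta .
\]
By (A), the remaining hyperedges form at most an $\eta$ fraction. Hence $\widetilde F(S)\le1+2\kappa\eta$.

By \eqref{eq:ideal}, $F^*\ge(1-2\eta)\kappa-\eta$ in a Yes instance and $F^*\le1+(2\kappa+1)\eta$ in a No instance. The ratio of the second bound to the first tends to $1/\kappa$ as $\eta\to0$.
\end{proof}

The second construction realizes the worst price profile in the proof of Proposition~\ref{prop:key}.

\begin{proposition}\label{prop:hard2}
For every $\epsilon>0$, it is NP-hard to find a $(\beta(\kappa)+\epsilon)$-approximation under a cardinality constraint with prices in $\{1,\kappa\}$.
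\end{proposition}

\begin{proof}
Fix a rational $a\in[0,1]$. Take $\nu=0$ and the cardinality limit $C=|U|$. Under $\cD$, one uniformly chosen coordinate is cheap with probability $a$ and expensive otherwise, and the rest are ignored. In a Yes instance, the labeling assortment has $\widetilde F=a+\kappa(1-a)$.

Consider a No instance and any $S$ with $|S|\le C$. Put $\varphi(y)=1+(\kappa-1)e^{-ay}-\kappa e^{-y}$. By (B), the expected ideal payment on a separated hyperedge with $N_E=N$ is
\[
1+(\kappa-1)\Big(1-\frac ah\Big)^N-\kappa\Big(1-\frac1h\Big)^N\le\varphi\Big(\frac Nh\Big)+\frac\kappa h .
\]
Here we used $e^{-N/h}-(1-1/h)^N\le Ne^{-(N-1)/h}/(2h^2)\le1/h$.

We next bound $\varphi$ by its tangent at $1$. We have
\[
\varphi'(y)=e^{-y}\big[\kappa-(\kappa-1)\,a\,e^{(1-a)y}\big].
\]
The bracket is nonincreasing in $y$, and it is at least $1$ at $y=1$ because $ae^{1-a}\le1$. Hence $\varphi'(y)\ge\varphi'(1)>0$ for $y\le1$, and $\varphi'(y)\le\varphi'(1)$ for $y\ge1$. The line $T(y)=\varphi(1)+\varphi'(1)(y-1)$ is therefore increasing and lies above $\varphi$ on $[0,\infty)$. It is nonnegative there, since $\varphi(0)=0$.

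By regularity, the average of $n_E$ is $h|S|/|U|\le h$. Markov's inequality and (A) show that at most a fraction $h/B+\eta\le2\eta$ of the hyperedges are not separated. On these the payment is at most $\kappa$. Consequently,
\[
\widetilde F(S)\le\E_E\big[T(n_E/h)\big]+\frac\kappa h+2\kappa\eta\le\varphi(1)+3\kappa\eta .
\]
By \eqref{eq:ideal}, the ratio of the No bound on $F^*$ to the Yes bound tends to $\varphi(1)/(a+\kappa(1-a))$ as $\eta\to0$. This is the ratio in \eqref{eq:alpha}. Choosing $a$ close to a minimizer completes the proof.
\end{proof}

\subsection{The Approximation Threshold}

We can now state the main result.

\begin{theorem}\label{thm:main}
Fix a rational $\kappa\ge1$ and $\epsilon>0$, and consider instances of spread at most $\kappa$.
\begin{itemize}
\item[(i)] For every fixed $K$, problem \eqref{prob} has a deterministic polynomial-time $(\alpha(\kappa)-\epsilon)$-approximation. The factor $\alpha(\kappa)+\epsilon$ is NP-hard to achieve, even under a single cardinality constraint.
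\item[(ii)] Without constraints, offering all products is a $1/\kappa$-approximation, and $1/\kappa+\epsilon$ is NP-hard to achieve.
\item[(iii)] If each product appears in at most $\Delta$ constraints, the factor $(1-\epsilon)/(\kappa+12\Delta)$ is achievable in deterministic polynomial time. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every factor achievable in polynomial time is $O(1/(\kappa+\Delta))$.
\end{itemize}
The hardness statements hold even when $r_{\max}/r_{\min}\le\kappa$.
\end{theorem}

\begin{proof}
Part (i) follows from Propositions~\ref{prop:card}, \ref{prop:knap}, \ref{prop:hard1} and~\ref{prop:hard2}, since the unconstrained problem is the case $C=m$.

For (ii), offering all products maximizes the purchase probability of every class, and each sale earns at least $1/\kappa$ times the highest price of that class. Hardness is Proposition~\ref{prop:hard1}.

For (iii), the algorithm is that of Proposition~\ref{prop:sparse}. \citet{LST} prove that, for all large enough $\Delta$, maximum $\Delta$-dimensional matching has no polynomial-time $13/\Delta$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Regard its hyperedges as products and its vertices as resources. Give each product its own class, of probability $1/m$, with weight $1$ on that product and weight $0$ on the others. With unit prices, $F(S)=|S|/(2m)$. Together with (ii), this bounds every achievable factor by $\min\{1/\kappa,13/\Delta\}\le14/(\kappa+\Delta)$ for large $\Delta$. For bounded $\Delta$, part (ii) suffices.
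\end{proof}

We close by comparing $\alpha(\kappa)$ with the earlier guarantee. In \eqref{eq:alpha} the numerator is at least $1-1/e$ and the denominator is at most $\kappa$. For $\kappa>1$ these bounds are never attained together, so $\alpha(\kappa)>(1-1/e)/\kappa$.

For $\kappa\ge e$ we have $\beta(\kappa)>1/e\ge1/\kappa$. For $\kappa\le e$, the numerator minus $1/\kappa$ times the denominator is smallest at $a=\ln\kappa$, where it equals
\[
\Big(1-\frac1\kappa\Big)(1+\ln\kappa)-\frac\kappa e .
\]
This expression has derivative $\kappa^{-2}\ln\kappa+1/\kappa-1/e>0$ on $[1,e]$, and it vanishes at $\kappa^*\approx1.688$. Thus $\alpha(\kappa)=1/\kappa$ exactly when $\kappa\ge\kappa^*$. Raising $\kappa$ shifts the weighted average in \eqref{eq:alpha} toward smaller values of $e^{-u}$, so $\beta$ is nonincreasing. Hence $\alpha(\kappa)\ge1/\kappa^*>0.592$ for $\kappa\le\kappa^*$. Table~\ref{tab} lists some values.

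\begin{table}[htb]
\centering
\begin{tabular}{lccccccc}
\toprule
$\kappa$ & 1 & 1.1 & 1.25 & 1.5 & $\kappa^*$ & 2 & 3\\
\midrule
Earlier guarantee $(1-1/e)/\kappa$ & 0.632 & 0.575 & 0.506 & 0.421 & 0.374 & 0.316 & 0.211\\
Optimal factor $\alpha(\kappa)$ & 0.632 & 0.625 & 0.615 & 0.601 & 0.592 & 0.500 & 0.333\\
\bottomrule
\end{tabular}
\caption{Approximation factors under a cardinality constraint, rounded to three decimals.}\label{tab}
\end{table}

\section{Conclusion}\label{sec:concl}

We have determined how well the MMNL assortment problem with class-dependent prices can be approximated as a function of the price spread. The best factor is $1/\kappa$ without constraints and $\min\{1/\kappa,\beta(\kappa)\}$ under a cardinality constraint. Once $\kappa\ge\kappa^*$, cardinality limits and a fixed number of resources therefore cause no further loss in the worst case. Our results concern worst-case guarantees, and we have not tested the algorithms numerically. It would be useful to learn whether the relaxation $W$ also strengthens exact methods such as those of \citet{PM}.

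\appendix
\section*{APPENDIX}
\section{General Matroid Constraints}

Here the feasible assortments are the independent sets $\cI$ of a matroid given by an independence oracle. Let $\bx$ maximize $W$ over the matroid polytope. It can be found by the ellipsoid method, and $W(\bx)\ge(1-\epsilon)F^*$ by \eqref{eq:relax}. Our first bound reaches $1/\kappa$ for $\kappa\ge5.2$, where it matches Proposition~\ref{prop:hard1}.

\begin{proposition}
For fixed $\epsilon$, a randomized polynomial-time algorithm finds $S\in\cI$ with $\E F(S)\ge(\min\{1/\kappa,\,0.193\}-3\epsilon)F^*$.
\end{proposition}

\begin{proof}
Discard the products with $x_j=0$, and let $R$ contain each remaining $j$ independently with probability $x_j/2$. We use the efficient matroid construction of \citet[Theorem 1.8 and its proof]{FSZ}. It produces in polynomial time a matroid $\cI'\subseteq\cI$, a direct sum of minors of $\cI$. With probability at least $1-\epsilon$ over the construction, each of the events
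\[
A_j=\big\{I\cup\{j\}\in\cI'\text{ for all }I\subseteq R\setminus\{j\}\text{ with }I\in\cI'\big\}
\]
has probability at least $0.495$.

Let $\phi$ be a nonnegative nonincreasing function of $R\setminus\{j\}$, and let $\psi=\phi\cdot\one[R\setminus\{j\}\in\cI']$. Both $\psi$ and $\one[A_j]$ are nonincreasing functions of $R\setminus\{j\}$. By Harris's inequality,
\[
\E\big[X_j\phi\,\one[R\in\cI']\big]\ge\frac{x_j}2\,\E\big[\psi\,\one[A_j]\big]\ge0.2475\,x_j\,\E\psi\ge0.2475\,x_j\,\E\big[\phi\,\one[R\in\cI']\big].
\]
So $R$ conditioned on $R\in\cI'$ is a $c$-rounding of $\bx$ with $c=0.2475$, and $ce^{-c}>0.193$.

This conditional distribution gives each $I\in\cI'$ probability proportional to $\prod_{j\in I}x_j/(2-x_j)$. All factors are at most $1$, so it can be sampled within total variation distance $\epsilon$ in expected polynomial time \citep[Theorem 1]{CGZZ}. Now apply Proposition~\ref{prop:key}. The scenarios, the construction of $\cI'$ and the sampling each lose at most $\epsilon F^*$.
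\end{proof}

Our second bound exceeds $(1-1/e)/\kappa$ for every $\kappa>1$. We do not claim that it is optimal.

\begin{proposition}
Let $\lambda=\min\big\{\frac{e-1}{e-1+\kappa},\ \frac{0.84}{\kappa}\big\}$. A $(1-\epsilon)\lambda$-approximation over $\cI$ can be computed in deterministic polynomial time.
\end{proposition}

\begin{proof}
Fix a scenario and scale its prices into $[1,\kappa]$, adjusting $w_s$ accordingly. Let $\Gamma(S)$ be the probability that $S$ contains an acceptable product. The two functions
\[
\Gamma(S)\qquad\text{and}\qquad\kappa\Gamma(S)-\sum_{j\in S}(\kappa-r_{sj})q_{sj}
\]
are submodular, and both are at most $L_s(S)$. Put $p=\sum_jq_{sj}x_j$ and $d(p)=p-1+e^{-p}$. By \eqref{eq:W}, $\sum_jr_{sj}q_{sj}x_j\ge W_s(\bx)+(p-1)^+$. The multilinear extensions of the two functions at $\bx$ are therefore at least
\[
1-e^{-p}\qquad\text{and}\qquad W_s(\bx)+(p-1)^+-\kappa\,d(p).
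\]

We claim that one of these numbers is at least $\lambda W_s(\bx)$. If $p\ge1.84$, the first is at least $0.84\ge\lambda\kappa\ge\lambda W_s(\bx)$. Otherwise, their average with weights $1-\lambda$ and $\lambda$ is $\lambda W_s(\bx)+\chi(p)$, where
\[
\chi(p)=(1-\lambda)(1-e^{-p})+\lambda(p-1)^+-\lambda\kappa\,d(p).
\]
The function $\chi$ is concave on $[0,1]$ and on $[1,1.84]$, so it suffices to check the endpoints. We have $\chi(0)=0$ and $e\chi(1)=e-1-\lambda(e-1+\kappa)\ge0$. At $p=1.84$ we have $d(p)\le1$, so
\[
\chi(p)=1-e^{-p}-\lambda\big(1+(\kappa-1)d(p)\big)\ge0.84-\lambda\kappa\ge0 .
\]
This proves the claim.

For each scenario, select the function with the larger multilinear extension at $\bx$. Their weighted sum $f$ is submodular and satisfies $f\le L$. Its multilinear extension can be evaluated exactly and is at least $\lambda W(\bx)$ at $\bx$. Adding free dummy products and truncating the matroid to its original rank extends $\bx$ to a point of a base polytope. Pipage rounding \citep{CCPV} turns this point into a base without decreasing the multilinear extension of a submodular function. Removing the dummies gives $S\in\cI$ with $F(S)\ge f(S)\ge(1-\epsilon)\lambda F^*$.
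\end{proof}

\end{document}
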